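# Capacity Pre-Log of Noncoherent MIMO Channels with Generic Temporal Correlation and Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity pre-log of the noncoherent, temporally correlated Rayleigh block-fading channel with $T$ transmit and $R$ receive antennas, in which all links have the same covariance matrix of rank $Q$. The result holds for every block length $L$ above a threshold that depends only on $T$ and $R$, for every $Q\le L$, and for almost every covariance matrix. The pre-log is the maximum of
$$\tfrac1L\min\big[t(L-t)-k(L-tQ+k),\ R(L-tQ+k)\big]$$
over two integers. The first, $t\le\min(T,R)$, is the number of active transmit antennas. The second, $k<R$, is the number of linear relations that the transmitter creates among the fading subspaces of these antennas ($k=0$ if $t=1$). The maximum can require $k>0$, and i.i.d. Gaussian inputs can miss the pre-log already for $T=R=2$. The upper bound covers all input distributions, including those that depend on the signal-to-noise ratio.

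## I. Introduction

The capacity pre-log of a fading channel is the limiting ratio of its capacity to the logarithm of the signal-to-noise ratio (SNR). With $T$ transmit antennas, $R$ receive antennas, and a receiver that knows the fading, it equals $\min(T,R)$ [1]. In the *noncoherent* setting only the fading statistics are known. If the fading is then constant over independent blocks of length $L$, the pre-log is $t(1-t/L)$ with $t=\min(T,R,\lfloor L/2\rfloor)$ [2].

The *correlated block-fading* model of Liang and Veeravalli [3] lets the fading vary inside a block, with a covariance matrix of rank $Q$ that is common to all links. They showed that the single-antenna pre-log is $1-Q/L$. They also conjectured that training, which yields $t(1-tQ/L)$ with $t$ antennas, is optimal for multiple-input multiple-output (MIMO) channels. Morgenshtern, Riegler, Yang, Durisi, Lin, Sturmfels, and Bölcskei [4] refuted this. For $T=1$, and under a mild condition on the covariance matrix, they found the pre-log $\min[1-1/L,R(1-Q/L)]$. They left the MIMO case open.

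Two later results are closest to ours. Karzand and Zheng [5] proved the lower bound $t(1-t/L)$ with $t=\min(T,\lfloor R/Q\rfloor,\lfloor L/(Q+1)\rfloor)$, which uses $Q$ receive antennas per transmit antenna. Koliander, Riegler, Durisi, and Hlawatsch [6] proved the upper bound $T(1-1/L)$. They showed that it is attained if $L>TQ$, $R$ is large enough, and the links have *different* generic covariance matrices, and they noted that the case of a common covariance matrix remains open.

We solve that case for generic covariance matrices and long blocks. Put
$$f(t,k)=\min\big[t(L-t)-k(L-tQ+k),\ R(L-tQ+k)\big],\tag{1}$$
$$F=\max\Big[f(1,0),\ \max_{2\le t\le\min(T,R),\ 0\le k<R}f(t,k)\Big].\tag{2}$$
We prove that the pre-log equals $F/L$ for all $L\ge L_0(T,R)$, all $Q\le L$, and almost all covariance matrices.

The terms with $k=0$ are what the parameter count of [4] suggests. The terms with $k>0$ have no counterpart for one transmit antenna. They arise because the transmitter can choose its signals so that some combinations of the unknown fading coefficients never reach the receiver. The mechanism resembles interference alignment [7], but it takes place within a single link.

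Because optimal inputs can be concentrated on such special sets, the upper bound must account for every way in which an input can be special, or nearly special at any precision. We use the duality bound of [8]. For each input we first add noise, in amounts that vary over time and minimize a potential. This step is related to Forster's normalization of vector configurations [9]. Genericity of the covariance matrix then leaves only a bounded number of relations, and we count the inputs that satisfy them. The lower bound uses the Jacobian method of [4], [6], together with a new construction of points at which the Jacobian has the required rank.

*Notation.* Logarithms are natural, dimensions are complex, $(a)_+=\max(a,0)$, and $\mathbf e_l$ is the $l$th unit vector. The $j$th largest singular value of $B$ is $\sigma_j(B)$, taken to be zero beyond the rank. The positive semidefinite order is $\preceq$. We regard $K\in\mathbb C^t\otimes\mathbb C^Q$ also as a $t\times Q$ matrix and as the bilinear form $K(x,d)=(x\otimes d)^{\mathsf T}K$. Constants in $O(\cdot)$ depend **only on $T$ and $R$**, and "$L$ large" means large in terms of $T$ and $R$.

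## II. System Model

In one block, transmit antenna $i$ sends the $i$th column of $X\in\mathbb C^{L\times T}$. The fading vector of each link has the form $Ds$, where $D\in\mathbb C^{L\times Q}$ is known and $s\sim\mathcal{CN}(0,I_Q)$ is independent across links and blocks.

Let $x_l^{\mathsf T}$ and $d_l^{\mathsf T}$ be the rows of $X$ and $D$. Let $A(X,D)$ be the matrix with rows $(x_l\otimes d_l)^{\mathsf T}$. The output is
$$Y=\sqrt\rho\,A(X,D)S+W,\tag{3}$$
where $S\in\mathbb C^{TQ\times R}$ and $W\in\mathbb C^{L\times R}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and $X,S,W$ are independent. Capacity and pre-log are
$$C(\rho)=\frac1L\sup_{\mathbb E\|X\|_F^2\le L}I(X;Y),\qquad \chi=\lim_{\rho\to\infty}\frac{C(\rho)}{\log\rho}.\tag{4}$$
A rescaling of the rows of $D$ by nonzero factors can be absorbed into $X$ and does not change $\chi$. We therefore do not normalize the rows.

## III. Intuitive Analysis

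This section is heuristic and is not used in the proofs.

Without noise, the receiver sees $R$ random vectors from the column space of $A(X,D)$. All information about $X$ is carried by that subspace. If it has codimension $c$, each vector supplies $c$ equations for it. We therefore expect $L\chi$ to be the smaller of $Rc$ and the number of parameters of the subspace.

Take $T=R=2$. An unstructured input has $2(L-2)$ relevant parameters and gives $c=L-2Q$. Suppose instead that the transmitter picks $v_1,v_2\in\mathbb C^Q$ and scalars $a_l$, and sends
$$x_l=a_l\,\big(v_2^{\mathsf T}d_l,\ -v_1^{\mathsf T}d_l\big)^{\mathsf T}.$$
Then $(v_1,v_2)$ lies in the kernel of $A(X,D)$, and $c$ rises to $L-2Q+1$. There remain $L-1$ parameters in the $a_l$ and $2(Q-2)$ in the span of $v_1,v_2$. If their sum $L+2Q-5$ is at least $2c$, nothing that the receiver could have resolved has been given up, and two dimensions have been gained.

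In general, $t$ antennas offer $t(L-t)$ parameters. A kernel of dimension $k$ gives $c=L-tQ+k$ and should cost $kc$ of them. This leads to (1). The difficulty is that the equations are far from generic: inputs with many zeros, for example, create large kernels at a much smaller cost.

## IV. The Capacity Pre-Log

**Theorem 1.** *For all $T,R\ge1$ there is an $L_0(T,R)$ with the following property. If $L\ge L_0(T,R)$ and $1\le Q\le L$, then for Lebesgue-almost every $D\in\mathbb C^{L\times Q}$ the pre-log of the channel (3) exists and equals $F/L$, with $F$ given by (2).*

*Remark 1.* Sections V and VI prove, respectively,
$$\limsup_{\rho\to\infty}\ LC(\rho)/\log\rho\le F,\tag{5}$$
$$\liminf_{\rho\to\infty}\ LC(\rho)/\log\rho\ge F.\tag{6}$$

*Remark 2.* For $Q=1$ the formula agrees with [2], and for $T=1$ with [4].

The two consequences below hold under the assumptions of Theorem 1.

### A. Long blocks

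If $L\to\infty$ with $Q/L\to\mu$, then
$$\chi\to\max_{1\le t\le\min(T,R)}\min\big[t,\ R(1-t\mu)\big].$$
The limit equals $T$ exactly when $R(1-T\mu)\ge T$. In particular, one spare receive antenna removes the entire noncoherent penalty in the limit if $\mu\le1/(T(T+1))$.

### B. Gaussian inputs can be suboptimal

Let $T=R=2$ and $4Q-2\le L\le 6Q-7$. Then $L\chi=2(L-2Q+1)$. One transmit antenna gives at most $L-1$ [4]. Gaussian i.i.d. inputs on both antennas give at most $2(L-2Q)$, because $A(X,D)$ then has rank $2Q$ almost surely. Both values are strictly smaller than $L\chi$.

### C. The assumptions

The threshold $L_0$ does not depend on $Q$, so all fading speeds are covered. The value of $L_0$ produced by our proof is very large, and we have not tried to reduce it. The theorem makes no claim about any particular structured $D$, such as a submatrix of the Fourier matrix.

## V. Proof of the Upper Bound (5)

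### A. Architecture of the proof

Steps 1–3 reduce (5) to a covering problem for normalized inputs. Step 4 disposes of three simple cases. In the remaining case, Step 5 shows that a normalized input has few relations, and Step 6 shows that it is close to an algebraic set of the expected dimension. Step 7 gives two coverings, one of which always suffices.

We need two properties of $D$. The first is the condition of [4].

*Property (A):* Any $Q$ rows of $D$ are linearly independent.

*Property (B):* Let $U\in\mathbb C^{L\times r}$, $r\le T$, have rows $u_l^{\mathsf T}$, and put $g_l=\dim\{K(u_l,\cdot):K\in\ker A(U,D)\}$. If the rows of $A(U,D)$ outside a set $\mathcal J$ span its row space, then $\sum_{l\in\mathcal J}g_l\le TL$.

**Lemma 2.** *Properties (A) and (B) hold on a nonempty Zariski-open set of matrices $D$.*

The proof is in Appendix A. Fix a compact subset $\mathcal D$ of this open set and a small $\eta>0$, and put $F'=F+4L\eta$. Since $0\le F<RL$, we may assume $F'<RL$. It suffices to prove (5) with $F'$ in place of $F$, for almost every $D\in\mathcal D$.

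The symbols $\lesssim$, $\asymp$, and "const" refer to constants that may depend on $T,R,L,Q,\eta,\mathcal D$, but not on the input or on $\rho$. In almost-everywhere statements they may also depend on $D$. Between positive definite matrices, $\asymp$ refers to the order $\preceq$.

A covering by $\lesssim e^{2h}$ balls is said to have *cost* $h$. We use the following consequence of Wongkew's theorem [10]:

(W) Let an algebraic set have dimension at most $j$ and bounded degree. For $\delta\le\delta'$, the part of its $\delta$-neighborhood inside a ball of radius $\delta'$ can be covered by balls of radius $\delta$ at cost $j\log(\delta'/\delta)$.

Put
$$\varphi=F/L,\qquad c=\lfloor F/R\rfloor+1,\qquad \beta=(T+R)^{-2},\qquad k_0=8RT^2/\beta.$$
Let $\kappa\in(0,1/2]$ be a small number depending only on $T$ and $R$, to be fixed in Appendix B. Put $n_0=\lceil4Rk_0/(\kappa\beta)\rceil$. Let $M$ be the largest integer in $[0,\min(T,R)]$ with $M(L-M)\le F$.

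The *main case* is the one in which $Q>\beta L$ and $1\le M<T$. Set $\gamma=(1-\kappa)\varphi$ in the main case and $\gamma=0$ otherwise.

### B. Step 1: Duality

Absorb $\sqrt\rho$ into $X$. Given $X$, the columns of $Y$ are i.i.d. Gaussian with covariance
$$G(X)=I+A(X,D)A(X,D)^{\mathsf H}.$$
Up to $\asymp$, this matrix is unchanged if we add a bounded matrix to $X$, or multiply $X$ on the right by a bounded matrix with bounded inverse.

We will prove the following for almost every $D\in\mathcal D$. For each integer $n\ge1$ there is a finite family of matrices $\hat G$, with weights $w(\hat G)$ of sum $\lesssim n^{\rm const}$, such that every $X$ with all row norms in $[e^{n-1},e^n]$ has a member satisfying
$$G(X)\preceq\hat G,\qquad R\log\frac{\det\hat G}{\det G(X)}-\log w(\hat G)\le2F'n+{\rm const}.\tag{7}$$

This statement extends to all $X$ with row norms at most $e^n$. First replace rows of norm less than 1 by unit vectors. Then write $X=\Omega X^+$, where $X^+$ is as in (7) and $\Omega$ is diagonal with entries in $\{1,e^{-1},\dots,e^{1-n}\}$. The map $G\mapsto\Omega G\Omega+I-\Omega^2$ takes $G(X^+)$ to $G(X)$. It preserves $\preceq$ and does not increase the determinant ratio in (7). There are only $n^L$ choices of $\Omega$.

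Now divide the weights by a suitable power of $n$, normalize, and form the mixture $q$ of the corresponding Gaussian output densities over all $n$. For $G\preceq\hat G$, the relative entropy of $\mathcal{CN}(0,G)$ with respect to $\mathcal{CN}(0,\hat G)$ is at most $\log(\det\hat G/\det G)$. Mutual information is at most the average relative entropy of the conditional output law with respect to $q$ [8]. Hence
$$I(X;Y)\le\mathbb E\big[2F'n+{\rm const}\cdot(1+\log n)\big],\qquad n=\max(1,\lceil\log\|X\|_F\rceil).$$
By Jensen's inequality this is at most $F'\log\rho+o(\log\rho)$. It remains to prove (7).

### C. Step 2: Adding noise

For $\lambda\in[0,\infty)^L$, let $\lambda_*$ be its $n_0$th largest entry and put $\Lambda=\sum_l\min(\lambda_l,\lambda_*)$. Then $\Lambda-n_0\lambda_*$ is the sum of the $L-n_0$ smallest entries. Given $X$ as in (7), with $A=A(X,D)$, minimize
$$\frac R2\log\det\big(\operatorname{diag}(e^{2y+2\lambda_l})+AA^{\mathsf H}\big)-F'y-\eta\sum_l\lambda_l-\gamma(\Lambda-n_0\lambda_*)\tag{8}$$
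over $y\ge0$ and $\lambda\ge0$. A minimizer exists because $F'<RL$ and $\gamma+\eta<R$. At a minimizer put
$$\Xi=\operatorname{diag}(e^{y+\lambda_l}),\qquad X'=\Xi^{-1}X,\qquad z=n-y,\qquad\Pi=G(X')^{-1}.$$

The derivative of the first term of (8) with respect to $\lambda_l$ is $R\Pi_{ll}$. We may raise $y$, raise the $\lambda_l$ in any set $\mathcal S$, or lower a positive $\lambda_l$. These three variations give:

- **(N1)** $\operatorname{tr}\Pi\ge F'/R\ge c-1+4L\eta/R$.
- **(N2)** $\Pi_{ll}\ge\eta/R$ for all $l$, and $\sum_{l\in\mathcal S}\Pi_{ll}\ge(\gamma/R)(|\mathcal S|-n_0)$ for all $\mathcal S$.
- **(N3)** $\Pi_{ll}\le(\gamma+\eta)/R$ if $\lambda_l>0$, and $\Pi_{ll}\le\eta/R$ if $\lambda_l>\lambda_*$.

By (N1), the $c$th largest eigenvalue of $\Pi$ is at least $4\eta/R$. Thus $\sigma_{L-c+1}(A(X',D))\lesssim1$.

We also have $\|x_l'\|\asymp e^{z-\lambda_l}\gtrsim1$ for all $l$. For $\lambda_l>0$ this follows from (N3) and $\Pi_{ll}\ge1/G(X')_{ll}$. For $\lambda_l=0$ it is clear if $y=0$. If $y>0$, then $\operatorname{tr}\Pi=F'/R<L$, which forces $e^z\gtrsim1$.

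Finally, $G_1=\Xi G(X')\Xi\succeq G(X)$. Comparing (8) with its value at the origin gives
$$\frac R2\log\frac{\det G_1}{\det G(X)}\le F'n-(Fz-\gamma\Lambda)+{\rm const}.\tag{9}$$

### D. Step 3: Reduction to a covering problem

Triangularize $X'$ by a unitary transformation on the right, with row pivoting. This gives pivot rows $l_1,\dots,l_T$ such that column $i$ vanishes in rows $l_1,\dots,l_{i-1}$ and has its largest entry in row $l_i$. The moduli of the pivots are nonincreasing. Then do the following:

1. Rescale the nonzero columns by factors $\asymp1$ so that the pivots become $e^{s_i}$, with integers $s_1\ge s_2\ge\cdots$.
2. Discard zero columns and those with $s_i\le s_0$, where $s_0\ge0$ is a constant chosen in Steps 4 and 5. Let $r$ columns remain.
3. Add bounded multiples of later columns to earlier ones so that entry $(l_j,i)$ is a Gaussian-integer multiple of $e^{s_j}$ for $i<j\le r$.

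The result $\tilde X\in\mathbb C^{L\times r}$ satisfies $G(\tilde X)\asymp G(X')$. With $U=\tilde X\operatorname{diag}(e^{-s_i})$, we have
$$\sigma_1(U)\asymp\sigma_r(U)\asymp1,\qquad|\tilde x_{li}|\lesssim e^{\min(s_i,\,z-\lambda_l)},\qquad\|\Pi^{1/2}A(U,D)\|\lesssim e^{-s_r}.\tag{10}$$
The constants in (10) do not depend on $s_0$.

The *type* of $(X,D)$ consists of $n$, $r$, the pivot positions, $s_1,\dots,s_r$, and the integer parts of $y$ and the $\lambda_l$. In the main case it also includes the integer $b$ of Step 6 and the class of Lemma 5. For each $n$ there are $\lesssim n^{\rm const}$ types.

For $v\ge0$ and $\tilde A=A(\tilde X,D)$ put
$$J(v)=\frac R2\log\frac{\det(e^{2v}I+\tilde A\tilde A^{\mathsf H})}{\det(I+\tilde A\tilde A^{\mathsf H})}.$$
It suffices to cover the matrices $\tilde X$ of each type by balls of some radius $e^v$, at a cost $h$ such that
$$h+J(v)\le Fz-\gamma\Lambda+{\rm const}\tag{11}$$
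throughout the type. Indeed, for each center $\hat X$ take
$$\hat G={\rm const}\cdot\hat\Xi\big(e^{2v}I+A(\hat X,D)A(\hat X,D)^{\mathsf H}\big)\hat\Xi$$
with weight $e^{-2h}$, where $\hat\Xi\asymp\Xi$ is determined by the type. Then (9) and (11) give (7).

It also suffices to have such a covering on average over $D$. Suppose that the *pairs* $(\tilde X,D)$ of a type are covered at cost $h+LQ\tau$ by products of a ball of radius $e^v$ and a ball of radius $e^{-\tau}$. The number of these products lying over a given $D$ has integral $\lesssim e^{2h}$. Multiply it by $e^{-2h}n^{-\rm const}$ and sum over all types. The sum is integrable, and hence finite for almost every $D$. This is the required bound on the weights.

We next record a direct count. Choose $z_l=z-\lambda_l+{\rm const}$, depending only on the type, with $\|\tilde x_l\|\le e^{z_l}$. Put $r(\xi)=\#\{i\le r:s_i>\xi\}$ and $L(\xi)=\#\{l:z_l>\xi\}$. For $0\le v\le s_r$, specifying the pivot rows exactly and the other rows to precision $e^v$ costs
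$$h(v)=\int_v^\infty r(\xi)\big(L(\xi)-r(\xi)\big)\,d\xi.\tag{12}$$
To see this, note that entry $(l_j,i)$, $i<j$, costs $\min(s_i,z_{l_j})-s_j$. An entry $(l,i)$ outside the pivot rows costs $(\min(s_i,z_l)-v)_+$. Summing these gives (12).

For $j\le M$ and $L'\le L$ we have $j(L'-j)\le\varphi L'$. Therefore
$$h(v)\le\varphi\sum_l(z-\lambda_l-v)_++{\rm const}\qquad\text{if }r(v)\le M.\tag{13}$$
Taking $v=0$ proves (11) for every type with $r\le M$.

### E. Step 4: Three simple cases

*Case $M=T$.* Here $r\le M$ always. This case includes $Q\le\beta L$ with $T<R$, since then $f(T,0)=T(L-T)$.

*Case $M=0$.* Here $f(1,0)\le F<L-1$, so $F\ge R(L-Q)$ and $c>L-Q$. We use the following observation.

(Z) If $\Pi$ has positive diagonal, $u\ne0$, and $\Pi\operatorname{diag}(u)D=0$, then $u$ has more than $Q$ nonzero entries.

Otherwise Property (A) would put some $\mathbf e_l$ in the column space of $\operatorname{diag}(u)D$, giving $\Pi_{ll}=0$.

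Suppose that $r\ge1$ occurs for arbitrarily large $s_0$. By (10) and compactness we obtain a limit $(u,D,\Pi)$ as in (Z), with $\operatorname{rank}\Pi\ge c$. But $\operatorname{diag}(u)D$ then has rank $Q>L-c$, a contradiction. Hence $r=0$ for a suitable $s_0$.

*Case $Q\le\beta L$ and $T\ge R$.* Here $F\ge R(L-RQ)$, so $A'=A(X',D)$ has $\sigma_{RQ}(A')\lesssim1$. We cover $X'$ in place of $\tilde X$, with $v=0$ and $D$ fixed.

Choose a maximal-volume basis among the rows of $A'$. It has at most $TQ$ elements, and every row is a bounded combination of them. Specify the corresponding rows of $X'$ to precision 1, at cost $T^2Qz$. This determines a subspace $P$ of dimension $RQ-1$ such that every $x_l'\otimes d_l$ is within bounded distance of $P$.

Call $l$ exceptional if the map $x\mapsto x\otimes d_l\bmod P$ has norm below a small constant on some $R$-dimensional subspace. If there were $Q$ exceptional indices, Property (A) would give an $RQ$-dimensional space on which the projection onto $P^\perp$ has norm less than 1. That is impossible. Each nonexceptional row costs $(R-1)z$, and each exceptional row costs $Tz$. The total is at most
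$$\big(T^2Q+TQ+(R-1)L\big)z\le Fz+{\rm const},$$
which is (11) because $\gamma=0$.

### F. Step 5: Structure in the main case

Put $t=M+1$ and $k=c-L+tQ$. For large $L$ we have $Q>R$, so $F\le R(L-Q)<R(L-R)$. Hence $2\le t\le\min(T,R)$ and $F<t(L-t)$. Since $f(t,0)\le F$, it follows that $R(L-tQ)\le F$, and so $k\ge1$. Moreover,
$$t(L-t)-F\le\min(kc,L).\tag{14}$$
The bound by $L$ follows from $F\ge M(L-M)$. The bound by $kc$ follows from $f(t,k)\le F<Rc$ if $k<R$, and from $kc>F\ge L-1$ if $k\ge R$.

Put $\theta=\varphi/R$ and $\theta'=\gamma/R=(1-\kappa)\theta$. Then $1/(2R)\le\theta\le1-\beta$.

**Lemma 3.** *Let $D\in\mathcal D$, and let $U\in\mathbb C^{L\times r}$ have rank $r\le T$. Suppose that $0\preceq\Pi\preceq I$ satisfies (N2) and $\Pi A(U,D)=0$. Then:*

1. *$\dim\ker A(U,D)\le k_0$;*
2. *every nonzero $K\in\ker A(U,D)$ has rank at least 2;*
3. *the rows of $U$ contain $N=\lfloor(Q-k_0-n_0)/(1-\theta')\rfloor$ disjoint bases of $\mathbb C^r$.*

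The proof is in Appendix A.

Along any sequence of inputs with $s_0\to\infty$, a subsequence of $(U,D,\Pi)$ converges to a triple as in Lemma 3, with $\operatorname{rank}\Pi\ge c$. The limiting kernel has dimension at least $k+(r-t)Q$. We can therefore choose $s_0$ so that $r>M$ implies $r=t$ and $k\le k_0$. Only these types remain.

Write $s=s_t$, $m=tQ-k=L-c$, and $A_U=A(U,D)$. For large $s_0$ the following hold:

- **(S1)** $\sigma_{m+1}(A_U)\lesssim e^{-s}$ and $\sigma_{tQ-k_0}(A_U)\gtrsim1$.
- **(S2)** Every unit vector $K$ with $\|A_UK\|$ below a positive constant has $\sigma_2(K)\gtrsim1$.
- **(S3)** The rows of $U$ contain $N$ disjoint bases with determinants of modulus $\gtrsim1$.
- **(S4)** $\lambda_*\le z-s+{\rm const}$.

The first part of (S1) comes from Step 2. A sequence violating the rest of (S1), (S2), or (S3) would have a limit that contradicts Lemma 3.

If (S4) failed along a sequence, then by (10) and (N3) the limit $U$ would have $n_0$ zero rows with $\Pi_{ll}\le1-\beta/2$, provided that $\eta$ is small. Let $P_0$ be the projector onto the orthogonal complement of the column space of $A_U$. Then $P_0\succeq\Pi$, and the diagonal of $P_0$ equals 1 on the zero rows. Thus
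$$c-k+k_0\ge\operatorname{tr}P_0\ge c-1+n_0\beta/2,$$
which contradicts the choice of $n_0$.

By (S1), $\tilde A$ has $tQ-k_0$ singular values $\gtrsim e^s$. Since $R(L-tQ)\le F$, we get
$$J(v)\le(F+Rk_0)v+{\rm const},\qquad0\le v\le s.\tag{15}$$

### G. Step 6: Distance to an exactly aligned input

For a list $K=(K_1,\dots,K_k)$ of forms, let $K(x)$ be the $Q\times k$ matrix with columns $K_j(x,\cdot)$.

Call a pair $(X,D)$, with $X\in\mathbb C^{L\times t}$, *regular* if $\ker A(X,D)$ contains $k$ independent forms with the following property: the rows of $A(X,D)$ for which $\operatorname{rank}K(x_l)<k$ are linearly independent. Regularity is unchanged by invertible operations on the columns of $X$, and the regular pairs form a constructible set.

Fix $X$ and view $A(X,D)K=0$ as $kL$ equations in $D$ and in the span of $K$. That span ranges over a Grassmannian of dimension $km$. At a solution as above the differential is onto: the rows with $\operatorname{rank}K(x_l)<k$ are controlled by $K$, and each other row by its own $d_l$. So the regular $D$ form a set of dimension at most $LQ+km-kL=LQ-kc$.

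By (14), the regular pairs with $t$ prescribed rows of $X$ therefore lie in an algebraic set of dimension at most $LQ+F$. Its degree is bounded independently of the prescribed rows, so (W) applies.

Now let $K$ consist of orthonormal right singular vectors of $A_U$ for its $k$ smallest singular values. By (S1), $\|A_UK\|\lesssim e^{-s}$. Let $b$ be the least integer in $[0,s)$ such that
$$\sigma_m(A_U)\ge e^{-b},\qquad\sigma_k(K(u_l))\ge e^{-b}\ \text{ for all but at most }Q\text{ rows}.\tag{16}$$
Put $b=s$ if there is none. Let $\tau=(s-2b-\lceil\lambda_*\rceil)_+$; it is determined by the type up to a constant.

**Lemma 4.** *If $\tau$ exceeds a constant, there is a $D'$ with $\|D'-D\|\lesssim e^{-\tau}$ such that $(U,D')$ is regular.*

*Proof.* We first show that $\|u_l\|\gtrsim e^{-b-\lambda_*}$ for all $l$.

If $\lambda_l\le\lambda_*$, then $\|x'_l\|\gtrsim e^{z-\lambda_*}\gtrsim e^\tau$, so the discarded columns are negligible in this row. Hence $\|u_l\|\gtrsim e^{-\lambda_*}$.

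Let $\lambda_l>\lambda_*$. By (16), $m$ eigenvalues of $\Pi$ are $\lesssim e^{-2\tau}$. By (N1), the other $c$ eigenvalues are then at least $2\eta/R$. Let $\mathcal N$ be the span of their eigenvectors. By (N3), the projection of $\mathbf e_l$ onto $\mathcal N$ has squared norm at most $1/2$. By (10), every unit vector $w$ in the $(c+1)$-dimensional space $\mathcal N+\mathbb C\mathbf e_l$ therefore has $\|w^{\mathsf H}A_U\|\lesssim e^{-s}+\|u_l\|$. This bounds $\sigma_m(A_U)$ from above, so $\|u_l\|\gtrsim e^{-b}$.

By Property (A), the at most $Q$ exceptional rows in (16) form a submatrix of $A_U$ of full row rank, with smallest singular value $\gtrsim e^{-b-\lambda_*}$. A change of size $\lesssim e^{b+\lambda_*-s}$ thus turns $K$ into a list $K'$ that these rows annihilate exactly. In the other rows,
$$\sigma_k(K'(u_l))\ge e^{-b}/2,\qquad\|K'(u_l)^{\mathsf T}d_l\|\lesssim e^{b+\lambda_*-s}.$$
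Moving each such $d_l$ by $\lesssim e^{-\tau}$ makes the residual vanish. ∎

### H. Step 7: Two coverings

*First covering.* Specify the pivot rows of $\tilde X$, and the other rows to precision $e^s$. By (13) and (S4) this costs at most $F(z-s)-\varphi\Lambda$.

The pair $(e^{-s}\tilde X,D)$ now lies in a known ball of bounded radius. By Lemma 4 and (W), it can be located to precision $e^{-\tau}$ at cost $(LQ+F)\tau$. With $v=s-\tau$, inequality (15) gives
$$h+J(v)\le Fz-\varphi\Lambda+Rk_0(2b+\lambda_*)+{\rm const}.$$
We have $\varphi-\gamma\ge\kappa/2$ and $Rk_0\lambda_*\le Rk_0\Lambda/n_0\le\kappa\Lambda/4$. Hence (11) holds if $b$ is below a constant or if $\Lambda\ge8Rk_0b/\kappa$.

*Second covering.* We are left with large $b$ and $\Lambda=O(b)$. Such inputs are rare already at a coarse scale.

**Lemma 5.** *Let $\kappa$ be small and $L$ large, both in terms of $T$ and $R$. The pairs $(U,D)$ with a given $b$ above a constant split into $O(1)$ classes. For each class there is a number $a\le b$ with $b=O(a)$ such that the class can be covered by balls of radius $e^{-a}$ at cost*
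$$\big(LQ+F-\beta L/(4R)\big)\,a.$$

The proof is in Appendix B.

Put $\tau'=\max(a,\tau)$ and $v=s-\tau'$, so that $0\le v=O(b)$. Describe $(\tilde X,D)$ in four stages:

1. Specify the pivot rows, at cost $\sum_{i<j}(s_i-s_j)$.
2. Specify a ball from Lemma 5.
3. Locate $(U,D)$ inside it to precision $e^{-\tau'}$. By Lemma 4 and (W), this costs $(LQ+F)(\tau'-a)$.
4. Refine $\tilde X$ to precision $e^v$, at cost $(L-t)\sum_i(s_i-s)$.

Stages 1 and 4 together cost $\int_s^\infty r(\xi)(L-r(\xi))\,d\xi\le F(z-s)+{\rm const}$. With (15) we obtain
$$h+J(v)\le Fz+O(b)-\frac{\beta L}{4R}\,a+{\rm const}.$$
Since $\gamma\Lambda=O(b)$ and $b=O(a)$, this gives (11) for large $L$. The threshold on $L$ does not depend on $\eta$ or $\mathcal D$. This completes the proof of (5).

## VI. Proof of the Lower Bound (6)

### A. Architecture of the proof

Let $(t,k)$ now attain the maximum in (2). For $t=1$ we use [4, Thm. 1]: under Property (A), one transmit antenna achieves $f(1,0)/L$. So let $t\ge2$, and put
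$$m=tQ-k,\qquad R'=R+k,\qquad p=R'-t,\qquad n=R't.$$
We treat the $k$ relations as $k$ fictitious receive antennas whose outputs must vanish. Step 1 reduces (6) to a rank condition. Step 2 verifies this condition for bounded $Q$, and Steps 3 and 4 verify it for large $Q$.

### B. Step 1: A rank condition

Call $(x,H)\in\mathbb C^t\times\mathbb C^{R'\times t}$ *admissible* if $x\ne0$, $\operatorname{rank}H=t$, and the first $k$ entries of $Hx$ vanish. The admissible pairs form an irreducible variety. Put
$$\mathcal E=\mathbb C^{R'}\otimes\mathbb C^t,\qquad\mathcal V=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)\otimes\mathbb C^t,\qquad\mathcal E(x,H)=\{\xi\otimes x:\xi^{\mathsf T}H=0\}.$$
Then $\dim\mathcal E(x,H)=p$. For a generic admissible pair, $\dim(\mathcal E(x,H)\cap\mathcal V)=(k-t+1)_+$.

A *configuration* of length $\ell$ consists of a linear map $H:\mathbb C^Q\to\mathbb C^{R'\times t}$ and $\ell$ points $(x_l,d_l)$. We require that every $(x_l,H(d_l))$ be admissible, and that the first $k$ components of $H(d)x$ be independent bilinear forms. With $\mathcal E_l=\mathcal E(x_l,H(d_l))$, define
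$$\Theta:\bigoplus_l\mathcal E_l\to\mathcal E\otimes\mathbb C^Q,\qquad(\nu_l)\mapsto\sum_l\nu_l\otimes d_l.$$
The configuration is *good* if
$$\operatorname{rank}\Theta\ge\min(p\ell,\ R'm-t^2)\quad\text{and}\quad\Theta\text{ is injective on }\bigoplus_l(\mathcal E_l\cap\mathcal V).\tag{17}$$

We claim that a good configuration of length $L$ implies (6) for almost every $D$.

The left kernel of the differential of $(X,H)\mapsto(H(d_l)x_l)_l$ is $\ker\Theta$. Hence this differential has rank
$$tL+\operatorname{rank}\Theta\ge kL+Rm+f(t,k),$$
and its $kL$ fictitious components are independent. By the implicit function theorem, a zero of the fictitious components with the same properties exists for all nearby $D$. The set of $D$ for which one exists is constructible and has an interior point, so it has full measure.

Fix such a $D$, and split $H$ into its fictitious part $K$ and its real part $S$. The nearby solutions $(X,K)$ of $A(X,D)K=0$ form a complex manifold. Parametrize it by $\zeta$ in a small ball. Then $\operatorname{rank}A(X(\zeta),D)\le m$. Moreover, the holomorphic map $(\zeta,S)\mapsto A(X(\zeta),D)S$ has a Jacobian minor of order $j=Rm+f(t,k)$ that is nonzero at one point, and hence almost everywhere.

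Take $\zeta$ uniform and scale $X$ to meet the power constraint. Then $h(Y|X)\le Rm\log\rho+{\rm const}$, where $h$ now denotes differential entropy. The $j$ noiseless outputs selected by the minor have a joint density. For every $\epsilon>0$, their law is a mixture in which a law with bounded density has weight at least $1-\epsilon$. Concavity of entropy, with the noise entropy as a lower bound for all other terms, gives $h(Y)\ge(1-\epsilon)j\log\rho-{\rm const}$. This proves the claim.

### C. Step 2: Bounded $Q$

If $p=0$, then $k=0$ and every configuration is good. Assume $p\ge1$ from now on.

Let $Q<Q_0$, where $Q_0=O(1)$ is chosen in Step 4. For large $L$ the maximum in (2) has $k=0$ and $t=\min(T,R)$, and here $t<R$. Write $\delta_1,\delta_2$ for the first two coordinates of $d$, and set
$$H(d)\mathbf e_i=\delta_1\mathbf e_i+\delta_2\mathbf e_{i+1},$$
omitting the second term if $Q=1$.

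A functional that annihilates all spaces $\mathcal E(x,H(d))\otimes d$ is a linear map $\Phi$ with $\Phi(d)=H(d)g(d)$ for some $t\times t$ matrix $g(d)$, wherever $H(d)$ has rank $t$. The function $g$ is homogeneous of degree 0, and so is constant if $Q=1$. If $Q\ge2$, the minors $\delta_1^t$ and $\delta_2^t$ of $H(d)$ show that $\delta_1^tg$ and $\delta_2^tg$ are polynomial. So $g$ is polynomial, and again constant.

These spaces therefore span at least $RtQ-t^2$ dimensions. At most $RtQ\le L$ of them are needed, which gives a good configuration.

### D. Step 3: Building blocks

A *block* consists of $n$ admissible pairs, with spaces $\mathcal E_l$, and $n$ vectors $d'_l\in\mathbb C^p$ such that
$$\bigoplus_l\mathcal E_l\to\mathcal E\otimes\mathbb C^p,\qquad(\nu_l)\mapsto\sum_l\nu_l\otimes d'_l$$
is bijective.

**Lemma 6.** *A generic choice of pairs and vectors is a block. For every subspace $0\ne\mathcal F\ne\mathcal E$, there is a block in which the preimage of some element of $\mathcal F\otimes\mathbb C^p$ has a component outside $\mathcal F$.*

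**Lemma 7.** *The span $\mathcal C$ of the spaces $\mathcal E(x,H)\otimes H$, over all admissible pairs, has dimension at least $c_0=n^2-t^2-R'k$.*

Both lemmas are proved in Appendix D.

### E. Step 4: Large $Q$

Put $q=Q-n$ and write $d_l=(H_l,d_l')\in\mathbb C^{R'\times t}\times\mathbb C^q$. Let $H(d)$ be the first part of $d$. Then $\Theta$ has the two parts
$$\Theta_1(\nu)=\sum_l\nu_l\otimes H_l\in\mathcal C,\qquad\Theta_2(\nu)=\sum_l\nu_l\otimes d_l'\in\mathcal E\otimes\mathbb C^q.$$
Note that $R'm-t^2=nq+c_0$. We first construct good configurations whose length $\ell$ is $(nq+c_0)/p$, rounded either down or up.

*Starting point.* Write $q=q_0+pj_0$ with $0\le q_0<p$, and put $\ell_0=\ell-nj_0=O(1)$. We have $n(n-p)\ge n(R'+t)\ge R'k+t^2$. So $c_0\ge pn$, and $\ell_0\ge n$. By truncating the vectors of one block and adding arbitrary admissible rows, we obtain $\ell_0$ rows with $d'_l\in\mathbb C^{q_0}$ for which $\Theta_2$ is onto. Its kernel $\mathcal N$ has dimension $p\ell_0-nq_0=p\ell-nq=O(1)$.

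*Appending blocks.* We append $j_0$ blocks. Each brings $n$ new rows and $p$ new coordinates. The new rows vanish in the old coordinates, while the old rows may receive arbitrary entries in the new ones. The map $\Theta_2$ stays onto, and each element of $\mathcal N$ extends uniquely to an element of the new kernel.

Fix $0\ne\nu\in\mathcal N$, and let $\mathcal F$ be the span of its current components. By choosing the new entries of the old rows, we can make the new components of $\nu$ the preimage of any element of $\mathcal F\otimes\mathbb C^p$. By Lemma 6, at most $n$ blocks make $\mathcal F=\mathcal E$. In the next block, the components of $\nu$ can then be prescribed freely. We use this device in two ways.

First, suppose that some $0\ne\nu\in\mathcal N$ has all components in $\mathcal V$. We append blocks until this fails. The subspace of such $\nu$ shrinks strictly, so it vanishes after $O(1)$ blocks. This gives the second condition in (17).

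Second, consider the map $\mathcal N\to\mathcal C$, $\nu\mapsto\sum_l\alpha_l\nu_l\otimes H_l$, where each $\alpha_l$ is initially zero. Suppose that it is neither injective nor onto, and pick $\nu\ne0$ in its kernel. For a generic admissible pair, $\mathcal E(x,H)\otimes H$ is not contained in its image. We can therefore append blocks, the last one generic, so that $\nu_l\otimes H_l$ lies outside the image for some new row $l$. A small $\alpha_l\ne0$ raises the rank. After $O(1)$ blocks the rank is $\min(\dim\mathcal N,\dim\mathcal C)$.

Choose $Q_0$ so that $j_0$ exceeds the number of blocks used, and append the remaining blocks arbitrarily. Perturb the $\alpha_l$ to make them all nonzero, and replace $H_l$ by $\alpha_lH_l$. This does not change $\mathcal E_l$. Now
$$\operatorname{rank}\Theta\ge nq+\min(p\ell-nq,\ c_0),$$
so the configuration is good.

*Other lengths.* If $L\le(nq+c_0)/p$, delete rows from the shorter configuration, for which $\Theta$ is injective. Otherwise start from the longer one, of length $\ell\le L$. If $k<t$, add generic admissible rows; they have $\mathcal E_l\cap\mathcal V=0$, so (17) persists. If $k\ge t$, use only $\ell$ time slots of each block. Step 1 then yields
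$$t(\ell-t)-k(\ell-m)\ge t(L-t)-k(L-m)\ge f(t,k).$$
This proves (6), and with it Theorem 1.

## VII. Conclusions and Future Work

For long blocks and almost every covariance matrix, we have found the pre-log of the correlated block-fading MIMO channel for all antenna numbers and all ranks. Besides exploiting the dependence between receive antennas, an optimal transmitter may have to align its own fading subspaces.

Two questions remain. One is the smallest block length for which (2) gives the pre-log. The other is an explicit condition on $D$, comparable to Property (A), that could replace "almost every".

## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Property (A) clearly holds on a nonempty Zariski-open set. For (B), fix $r$ and $\mathcal J$ and consider the constructible set of violating pairs $(U,D)$. The kernel of $A(U,D)$ is determined by $U$ and the $d_l$ with $l\notin\mathcal J$. Given these, each $d_l$ with $l\in\mathcal J$ lies in a subspace of codimension $g_l$. The set thus has dimension at most $rL+LQ-(TL+1)<LQ$. So does the closure of its projection to the space of matrices $D$. ∎

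*Proof of Lemma 3.* By (Z), every nonzero vector in the column space of $U$ has more than $Q$ nonzero entries. A kernel element of rank one would give such a vector whose support is disjoint from that of some nonzero $Dv$. But $Dv$ has fewer than $Q$ zeros. This proves part 2.

By (N2), the columns of $\Pi$ indexed by a set $\mathcal S$ have rank at least $\theta'(|\mathcal S|-n_0)$.

For part 1, let the kernel have dimension $k'\ge1$, and put $\mathcal S=\{l:g_l\ge k'/r\}$, with $g_l$ as in Property (B). For any basis among the $u_l$, the sum of the $g_l$ is at least $k'$. So the rows outside $\mathcal S$ do not span $\mathbb C^r$, and therefore $|\mathcal S|>Q\ge2n_0$.

Choose $\mathcal J\subseteq\mathcal S$ indexing independent columns of $\Pi$, with $|\mathcal J|\ge\theta'Q/2\ge\beta L/(8R)$. The equation $\Pi A(U,D)=0$ expresses the rows in $\mathcal J$ through the others. Property (B) gives $|\mathcal J|k'/T\le TL$, so $k'\le k_0$.

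For part 3, take a subspace of $\mathbb C^r$ of codimension $j\ge1$, and let $\mathcal S$ index the rows of $U$ outside it. Then the column space of $U$ contains the columns of an $L\times j$ matrix $U'$ of rank $j$ that vanishes outside $\mathcal S$. Part 1 applied to $U'$ gives
$$jQ-k_0\le\operatorname{rank}A(U',D)\le|\mathcal S|-\theta'(|\mathcal S|-n_0).$$
Hence $|\mathcal S|\ge jN$. Edmonds' base-packing theorem [11] states that a family of vectors contains $N$ disjoint bases if and only if every subspace of codimension $j$ misses at least $jN$ of them. ∎

## Appendix B. Proof of Lemma 5

Condition (16) fails for $b-1$. So one of the following holds:

- (α) $\sigma_m(A_U)\lesssim e^{-b}$. We put $k'=k+1$ and add one more singular vector to $K$.
- (β) More than $Q$ rows have $\sigma_k(K(u_l))\lesssim e^{-b}$. We put $k'=k$.

In both cases $K$ consists of $k'\le k_0+1$ orthonormal forms with $\|A_UK\|\lesssim e^{-b}$. By (S2), every unit combination of them has $\sigma_2\gtrsim1$.

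Two linear maps whose values are parallel at every point are either proportional or of rank one. By compactness, it follows that
$$\max_{\|x\|=1}\|K(x)w_1\wedge K(x)w_2\|\gtrsim\|w_1\wedge w_2\|\qquad(w_1,w_2\in\mathbb C^{k'}).\tag{18}$$

*Choice of scale.* Let $\pi_j(x)$ be the product of the $j$ largest singular values of $K(x)$, with $\pi_0=1$. Put $\pi_j^*=\max_{\|x\|=1}\pi_j(x)$. Assume $\kappa\le1/(2k')$.

Consider $a=\kappa^{2i+1}b$ for integers $0\le i\le k'+\lceil k'/\kappa\rceil$. The intervals $(\kappa a,a/\kappa)$ are disjoint. One of them therefore contains none of the numbers $-\log\pi_j^*$, and contains some $-\log\pi_j(u_l)$ for at most $\kappa L$ rows. Its index $i$ is the class of $(U,D)$. Call the other rows *clean*, and put $\delta=e^{-a}$.

Let $g$ be the largest $j\le k'$ with $\pi_j^*\ge e^{-\kappa a}$. For a clean row, let $g_l$ now be the largest $j\le k'$ with $\pi_j(u_l)\ge e^{-\kappa a}$. For large $b$ we have $g_l\le g$, and $g\ge\min(2,k')$ by (18). Moreover,
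$$\sigma_{g+1}(K(x))\le\delta\|x\|\ \text{ for all }x,\qquad\sigma_{g_l+1}(K(u_l))\le\delta.\tag{19}$$

Assign numbers $\omega_l$ and $w_l$ to the clean rows as follows. The last column is used below.

| Clean row | $\omega_l$ | $w_l$ | $\omega_l+g_l-(1-\theta)w_l$ |
|---|---|---|---|
| $g_l=k'$ | $0$ | $k'$ | $k'\theta$ |
| $g_l=g<k'$ | $0$ | $g-1$ | $1+(g-1)\theta\ge1+\theta$ |
| $1\le g_l<g$ | $1$ | $g_l$ | $1+g_l\theta\ge1+\theta$ |
| $g_l=0$ | $2$ | $0$ | $2\ge1+\theta$ |

For the rows that are not clean, put $g_l=\omega_l=0$ and $w_l=k'$.

Let $K^\flat:\mathbb C^t\otimes\mathbb C^{k'}\to\mathbb C^Q$ be the map $x\otimes w\mapsto K(x)w$.

**Lemma 8.** *For each basis in (S3), $\sigma_{\varrho+1}(K^\flat)\lesssim\delta$, where $\varrho$ is the sum of the $w_l$ over that basis.*

The proof is in Appendix C. Take the basis with the smallest sum $\varrho$. For large $L$ we have $Q/N\le1-\theta+2\kappa$, so
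$$\varrho Q\le(1-\theta+2\kappa)\sum_lw_l.\tag{20}$$

*The covering.* Use the singular value decomposition to write $K^\flat=\Omega\Gamma$. Here $\Omega$ has $tk'$ orthonormal columns, and row $j$ of the square matrix $\Gamma$ has norm $\sigma_j(K^\flat)$. The matrix $\Gamma(x):w\mapsto\Gamma(x\otimes w)$ has the same singular values as $K(x)$.

The clean set and the numbers $g,g_l,\varrho$ take boundedly many values. Given them, describe $(U,D)$ in four stages.

1. Specify $\Gamma$ to precision $e^{-b}$, at cost $O(b)=O(a)$. Call the result $\hat\Gamma$.

2. Specify the first $\varrho$ columns of $\Omega$ to precision $\delta$, at cost $\varrho Qa$. Now $K$ is known up to an error $\lesssim\delta$.

3. Specify each $u_l$ to precision $\delta$, at cost $(t-\omega_l)a$.

   If $\omega_l=2$, then $\|\hat\Gamma(u_l)\mathbf e_1\|\lesssim\delta$. By (S2), $u_l$ is within $\lesssim\delta$ of a known subspace of codimension 2.

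   If $\omega_l=1$, take the $g\times g$ minor $P(x)$ of $\hat\Gamma(x)$ with the largest maximum modulus $\|P\|$ on the unit sphere. Then $\|P\|\gtrsim e^{-\kappa a}$ and $|P(u_l)|\lesssim e^{-a/\kappa}\lesssim\delta^g\|P\|$. Restrict $P$ to the line through $u_l$ in a maximizing direction. The leading coefficient has modulus $\|P\|$, so there is a root within $\lesssim\delta$ of $u_l$. Now apply (W) to the zero set of $P$.

4. Specify each $d_l$ to precision $\delta$, at cost $(Q-g_l+\kappa)a$. This is possible because $K(u_l)$ is known up to $\lesssim\delta$, its $g_l$ largest singular values have product at least $e^{-\kappa a}$, and $\|K(u_l)^{\mathsf T}d_l\|\lesssim\delta$.

By (20), the total cost divided by $a$ is at most
$$LQ+tL-\sum_l\big(\omega_l+g_l-(1-\theta)w_l\big)+O(\kappa)L+O(1).$$
Here and below, the constant in $O(\kappa)$ does not depend on $\kappa$ or $n_0$.

By the table, each clean row contributes at least $\min(k\theta,1)$ to the sum. In both (α) and (β), at least $Q-\kappa L$ clean rows contribute $\theta$ more than that. Each other row contributes at least $-k'$. The sum is therefore at least
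$$\min(k\theta,1)L+\theta Q-O(\kappa)L.$$

Since $c\le\theta L+1$, inequality (14) gives $tL-\min(k\theta,1)L\le F+O(1)$. Also $\theta Q\ge\beta L/(2R)$. Choosing first $\kappa$ small and then $L$ large proves the lemma. ∎

## Appendix C. Proof of Lemma 8

We construct a subspace of dimension $tk'-\varrho$ on which $K^\flat$ has norm $\lesssim\delta$.

Order the basis so that its rows with $g_l=g<k'$ come first, and let there be $j_1$ of them. Denote the other basis vectors by $x_{j_1+1},\dots,x_t$. By (19), for each of these there is a subspace $\mathcal N_i\subseteq\mathbb C^{k'}$, of codimension equal to its weight $w_l$, on which $K(x_i)$ has norm $\lesssim\delta$. If $j_1=0$, the space $\bigoplus_ix_i\otimes\mathcal N_i$ suffices.

Let $j_1\ge1$. We replace the first $j_1$ basis vectors. All choices below rely on one fact: boundedly many polynomials of bounded degree and of norm $\gtrsim1$ are simultaneously $\gtrsim1$ in modulus at some point of the unit ball.

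Choose successively bounded vectors $y_1,\dots,y_{j_1}$ that complete $x_{j_1+1},\dots,x_t$ to a basis with determinant $\gtrsim1$. By (19), there are unit vectors $v_j$ with $\|K(y_j)v_j\|\lesssim\delta$. If $j_1\ge2$, also require $\|K(y_2)v_1\|\gtrsim1$. This forces $\|v_1\wedge v_2\|\gtrsim1$.

If $j_1=1$, choose a bounded $x_1$ with $|\det(x_1,\dots,x_t)|\gtrsim1$ and $\|K(x_1)v_1\|\gtrsim1$. The coefficient of $x_1$ in $y_1$ is then $\gtrsim1$ in modulus.

If $j_1\ge2$, choose bounded $x_1,x_2$, and put $x_j=y_j-x_1$ for $3\le j\le j_1$. We require the following quantities to be $\gtrsim1$ in modulus:

- $\det(x_1,\dots,x_t)$;
- the same determinant with $x_2$ replaced by $y_1$, and with $x_2$ replaced by $y_2$;
- $K(x_2)v_1\wedge K(x_2)v_2$;
- $K(x_j)v_j$ for $3\le j\le j_1$.

Each is a polynomial in $(x_1,x_2)$ of norm $\gtrsim1$. For the determinants, evaluate at $(y_1,y_2)$ or $(y_2,y_1)$. For the wedge product, use (18). By Cramer's rule, the coefficients of $x_2$ in $y_1$ and in $y_2$ are $\gtrsim1$ in modulus.

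For $i\le j_1$, (19) gives a subspace $\mathcal N_i$ of dimension $k'-g$ on which $K(x_i)$ has norm $\lesssim\delta$. Define the bounded map
$$\Delta\Big(\sum_ix_i\otimes v'_i\Big)=\big(K(x_i)v'_i\big)_{i=1}^t.$$
It has norm $\lesssim\delta$ on $\bigoplus_ix_i\otimes\mathcal N_i$. On the other hand,
$$\Big\|\Delta\Big(\sum_{j\le j_1}\alpha_j\,y_j\otimes v_j\Big)\Big\|\gtrsim\|\alpha\|.$$
For $j_1=1$, this is seen in the first component. For $j_1\ge2$, the second component controls $\alpha_1$ and $\alpha_2$, and component $j\ge3$ then controls $\alpha_j$.

For small $\delta$, the vectors $y_j\otimes v_j$ thus span a $j_1$-dimensional space at an angle $\gtrsim1$ from $\bigoplus_ix_i\otimes\mathcal N_i$. The map $K^\flat$ has norm $\lesssim\delta$ on both spaces, and hence on their sum. That sum has dimension $tk'-\varrho$. ∎

## Appendix D. Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Let $V_0=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$. Take any basis $\xi_1,\dots,\xi_{R'}$ of $\mathbb C^{R'}$ whose first $k$ vectors span $V_0$, and any basis $x_1,\dots,x_t$ of $\mathbb C^t$. Since $k<R$, the $\xi_i$ can be placed on a circle with no two of the first $k$ adjacent.

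For each arc of $p$ consecutive vectors and each $j$, consider $\operatorname{span}(\text{arc})\otimes x_j$. The complementary arc has length $t\ge2$, so it contains some $\xi_i$ with $i>k$. Choose $H$ with left kernel $\operatorname{span}(\text{arc})$ such that $Hx_j$ is the basis vector dual to $\xi_i$. Then $(x_j,H)$ is admissible, and the space under consideration is $\mathcal E(x_j,H)$.

This gives $n$ spaces $\mathcal E_l$, and each $\xi_i\otimes x_j$ lies in exactly $p$ of them. They form a block whenever any $p$ of the $d_l'$ are independent. By irreducibility, a generic choice is a block.

Suppose that the second assertion fails for $\mathcal F$. In the block just constructed, the $l$th component of the preimage of $\nu\otimes w$ is obtained by applying to $\nu$ an operator that is diagonal in the basis $\xi_i\otimes x_j$. For generic $w$, its nonzero diagonal entries are exactly those belonging to $\mathcal E_l$. So $\mathcal F$ is invariant under the coordinate projection onto each $\mathcal E_l$. An arc minus the next arc is a single point, so $\mathcal F$ is invariant under the projection onto each $\xi_i\otimes x_j$.

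As the two bases vary, these projections span $\mathcal P\otimes\operatorname{End}(\mathbb C^t)$, where $\mathcal P$ is the algebra of endomorphisms of $\mathbb C^{R'}$ that preserve $V_0$. The invariant subspaces of this algebra are $0$, $\mathcal V$, and $\mathcal E$. Hence $\mathcal F=\mathcal V$ and $k\ge1$.

Counting dimensions in a generic block now gives $n(k-t+1)_+\ge ktp$. This is false for $k<t$. For $k\ge t$ it is equivalent to $k\ge R(t-1)$, which contradicts $k<R$. ∎

*Proof of Lemma 7.* The annihilator of $\mathcal C$ consists of the linear maps $\Phi$ on $\mathbb C^{R'\times t}$ with $\Phi(H)x\in\operatorname{im}H$ for all admissible pairs. Let $H_0$ denote the first $k$ rows of $H$. We show that $\Phi(H)=Hg+BH_0$ with constant $g\in\mathbb C^{t\times t}$ and $B\in\mathbb C^{R'\times k}$. This bounds the dimension of the annihilator by $t^2+R'k$.

Fix $x\ne0$, and change basis so that $x=\mathbf e_1$. The first column $h_1$ of $H$ then ranges over $\{0\}\times\mathbb C^R$, and the other columns are free. Write $\Phi(H)x=\sum_iB_ih_i$. Then
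$$\sum_iB_ih_i\wedge h_1\wedge\dots\wedge h_t=0.$$
The summands have different multidegrees, so each vanishes. Thus $B_ih_i\in\operatorname{span}(h_1,\dots,h_t)$ whenever the columns are independent.

Fix a generic $h_i$ and vary the other columns. Since $R\ge2$ and $R'>t$, the intersection of these spans is $\mathbb Ch_i$. Each $B_i$ is therefore a scalar on its domain.

We conclude that $\Phi(H)x=Hg(x)$ whenever $H_0x=0$, for some vector $g(x)$. Taking $H_0=0$ shows that $g(x)=gx$ is linear in $x$. The difference $\Phi(H)x-Hgx$ then depends only on $H_0$ and $x$, and it vanishes when $H_0x=0$. For $H_0=\mathbf e_i\xi^{\mathsf T}$ it is bilinear in $(\xi,x)$ and vanishes when $\xi^{\mathsf T}x=0$. It therefore equals a constant vector times $\xi^{\mathsf T}x$. These vectors are the columns of $B$. ∎
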